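\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{ndef}{Definition}
\newtheorem{nlem}{Lemma}
\newtheorem{nexp}{Example}
\newtheorem{nprop}{Proposition}
\newtheorem{nthm}{Theorem}

\newcommand{\st}{\mathrm{st}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SEQ}{\mathrm{SEQ}}
\newcommand{\tA}{\mathtt{A}}
\newcommand{\tB}{\mathtt{B}}
\newcommand{\tC}{\mathtt{C}}

\begin{document}
\title{Tight Competitive Ratios for Load Shedding\\ with Fixed-Length Regular Event Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Complex Event Processing (CEP) system that runs out of memory must drop events without knowing which ones later matches will need. He, Barman and Naughton showed that no online policy has a useful competitive ratio when the set of queries may grow with the stream. We show that worst-case guarantees are possible once the queries are fixed, and we determine them up to constant factors. We consider sliding-window queries that are recognized by finite automata over event types and whose matches have at most $d$ events. This class includes sequence queries, with or without negation, and excludes predicates that compare the attributes of two events. On every stream, a deterministic online policy that stores $O(\epsilon^{-3}M\log(M/\epsilon))$ events earns a $1/(1+\epsilon)$ fraction of the utility of the best offline policy that stores $M$ events. With equal memory and $d\ge3$, the optimal competitive ratio for the class is $\Theta(\log M)$ with randomization and $\Theta(\log^{d-2}M)$ without it. The constants depend on the queries, but not on the stream length, the arrival rates, the window sizes or the utility weights.
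\end{abstract}

\section{Introduction}
\label{sec:introduction}

A complex event processing (CEP) system watches a stream of events and reports the combinations of events that match standing pattern queries~\cite{Agrawal08,Grez19}. During a burst, the events inside the query windows may not fit in memory. The system must then \emph{shed load}: it discards some events, and with them every future match in which they would have taken part.

As an example, suppose that a warehouse monitors the query
\[
\SEQ(\tA,\tB,\tC)\ \text{ within one hour},
\]
where $\tA$ is a badge scan, $\tB$ is the opening of a restricted door and $\tC$ is a stock alarm. Each alarm should be reported with every scan and door opening that preceded it in that order. The worth of a stored scan depends on which door openings are stored, on which are still to come, and on whether an alarm arrives before the scan expires. An old scan precedes more door openings, while a recent one stays valid for longer.

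He, Barman and Naughton~\cite{He14} formalized CEP load shedding as the problem of maximizing the total utility of the reported matches. The first question they asked was whether an online policy can compete with an offline policy that knows the whole stream. They proved a lower bound of $\Omega(n)$ on the competitive ratio for streams of length $n$, and for this reason they turned to expected utility under known arrival rates. Later systems also rely on estimated or learned properties of the stream~\cite{Chapnik21,Link26,Slo19,Slo20,Zhao20}. Yet an overload is often just the time at which the stream departs from its usual behavior.

The lower bound of~\cite{He14} uses $\Theta(n)$ queries and $\Theta(n)$ event types. In a running system the queries are installed in advance and only the stream grows. The bound therefore leaves open the basic case: for a fixed set of queries, how much utility is lost by not knowing the future?

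We answer this question for memory-bound shedding. Our algorithms apply to \emph{regular queries of fixed length}, that is, queries whose matches have a fixed number of events and are recognized by a finite automaton over event types. These include the sequence queries of~\cite{He14} under each of the three match semantics defined there. They also include negation, which~\cite{He14} leaves for future work. They do not include predicates that compare attribute values of two events, or matches of unbounded length.

Let the offline policy store $M$ events and the online policy store $B\ge M$ events. Table~\ref{tab:results} summarizes the results. A logarithmic factor of additional memory makes knowledge of the future almost worthless: a deterministic policy comes within $1+\epsilon$ of the offline optimum on every stream. For some sequence queries of length three, this factor is needed even for a constant ratio. With less memory the optimal ratio is linear in $M\log M/B$ for randomized policies, whatever the query length $d\ge3$. For deterministic policies it is the $(d-2)$-th power of that quantity.

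\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
 & $B=M$ & $M\le B\le M\log M$ & some $B=O(\epsilon^{-3}M\log\frac M\epsilon)$\\ \hline
Randomized & $\Theta(\log M)$ & $\Theta(M\log M/B)$ [Thms.~\ref{thm:lower},~\ref{thm:rand}] & $1+\epsilon$ [Thm.~\ref{thm:eps}]\\ \hline
Deterministic & $\Theta(\log^{d-2}M)$ & $\Theta((M\log M/B)^{d-2})$ [Thms.~\ref{thm:lower},~\ref{thm:det}] & $1+\epsilon$ [Thm.~\ref{thm:eps}]\\ \hline
\end{tabular}
\caption{Competitive ratios for a fixed set of regular queries of length at most $d$, where $d\ge3$. The upper bounds hold for every such set. The lower bounds hold for one sequence query on $d$ distinct types.}
\label{tab:results}
\end{table}

For $q$ queries of bounded length and automaton size, the optimal randomized ratio with equal memory is $\Theta(q\log M)$. Thus the lower bound of~\cite{He14} reflects the number of queries, and the length of the stream plays no part. Our guarantees hold separately for every query at every arrival. For fixed queries and fixed $\epsilon$, the shedding decisions take $O(\log M)$ amortized arithmetic operations per event.

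The main difficulty is that events are complements. An event has no value without its partners, so the methods for objectives with diminishing returns do not apply. Moreover, a policy must compress its memory again and again, and small losses could compound. We evict events that lie in few partial matches, and we protect one good set of partial matches for each automaton state. We prove that the total loss from all evictions is then a small fraction of the value of what is finally kept, however many evictions occur.

Section~\ref{sec:background} describes the CEP model, and Section~\ref{sec:problem} defines the online problem. Section~\ref{sec:related} discusses related work. Section~\ref{sec:store} solves the problem when events never expire. Section~\ref{sec:window} adds sliding windows, and Section~\ref{sec:limited} gives the tight bounds for limited memory. Section~\ref{sec:conclusions} concludes.

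\section{Background: Complex Event Processing}
\label{sec:background}

\subsection{The data model}

Let $\Sigma$ be a finite alphabet of event types. We write $[n]=\{1,\dots,n\}$. Intervals of positions are sets of integers, and $\log$ has base two.

\begin{ndef}
An \textbf{event sequence} $S$ is a finite sequence of events. The $n$-th event has a type $a_n\in\Sigma$ and a time stamp $\theta_n$, with $\theta_1<\theta_2<\cdots$.
\end{ndef}

We identify an event with its position $n$. An event also carries a payload that must be present when a match is reported. No assumption is made on the types or on the spacing of the time stamps.

\subsection{The query model}

A \emph{sequence query} $\SEQ(E_1,\dots,E_d)$ with window $T>0$ is matched by any events $i_1<\dots<i_d$ of types $E_1,\dots,E_d$ with $\theta_{i_d}-\theta_{i_1}\le T$. This is the skip-till-any-match semantics of~\cite{Agrawal08,He14}. More generally, we use automata that read the stream with the events of a candidate match marked, as in~\cite{Bourhis21,Grez19}.

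\begin{ndef}
A \textbf{regular query} of \textbf{length} $d$ consists of a window $T>0$ and a complete deterministic finite automaton over $\Sigma\times\{0,1\}$. For $P\subseteq[n]$, let $\st_n(P)$ be the state reached on $(a_1,b_1)\cdots(a_n,b_n)$, where $b_i=1$ if and only if $i\in P$. The set $P$ is a \textbf{match at $n$} if $|P|=d$, $n\in P$, the state $\st_n(P)$ is accepting, and $\theta_n-\theta_{\min P}\le T$.
\end{ndef}

\begin{nexp}
For $\SEQ(\tA,\tB,\tC)$ the automaton ignores unmarked events and checks the types of the marked ones. To require that no event of some other type occurs between the $\tA$ and the $\tB$, it rejects on reading such an event after exactly one mark. Skip-till-next-match and contiguity are conditions on unmarked events of the same kind.
\end{nexp}

Matches are defined on the full stream, so dropping an event never creates a false match. Queries of length one need no memory, and we assume $d\ge2$. Throughout, $k=d-1$.

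After taking a product with a bounded counter, we may assume that each state records the number of marks read so far, up to $d$. This number is the \emph{level} of the state. Let $Z$ be the set of states of level at most $k$. We call $z=|Z|$ the \emph{size} of the query. A sequence query has size at most $2d$.

\section{Online CEP Load Shedding}
\label{sec:problem}

\subsection{A definition of competitiveness}

A \emph{workload} is a set of $q$ regular queries. As in~\cite{He14}, each query $Q$ has a weight $w_Q>0$, which is earned for every reported match. The workload is \emph{$(d,z)$-bounded} if all its queries have length at most $d$ and size at most $z$.

\begin{ndef}
A \textbf{shedder with memory $B$} chooses sets $K_0=\emptyset,K_1,K_2,\dots$ with $K_n\subseteq K_{n-1}\cup\{n\}$ and $|K_n|\le B$. It reports a match $P$ at $n$ if $P\setminus\{n\}\subseteq K_{n-1}$. Its \textbf{utility} is the total weight of the reported matches. It is \textbf{online} if $K_n$ depends only on the first $n$ events and on its random choices.
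\end{ndef}

\begin{ndef}
Let $\OPT_M(S)$ be the largest utility of any shedder with memory $M$ on $S$. An online shedder is \textbf{$\alpha$-competitive against memory $M$} if its expected utility is at least $\OPT_M(S)/\alpha$ for every event sequence $S$.
\end{ndef}

The sequence is fixed before the random choices are made, so the adversary is oblivious.

\begin{nexp}
For $\SEQ(\tA,\tB,\tC)$, consider the policy that keeps the $m$ most recent events of each type. Let one $\tA$, one $\tB$, then $m$ more events of type $\tA$, and then many events of type $\tC$ arrive within one window. The policy reports nothing, although two stored events give a match at every $\tC$.
\end{nexp}

Our algorithms meet a stronger benchmark. Let $\opt_Q(n)$ be the maximum, over all $X\subseteq[n-1]$ with $|X|\le M$, of the number of matches $P$ of $Q$ at $n$ with $P\setminus\{n\}\subseteq X$. A shedder is \emph{pointwise $\alpha$-competitive} if, for every $S$, $Q$ and $n$, it reports at least $\opt_Q(n)/\alpha$ matches of $Q$ at $n$ in expectation. Since $\OPT_M(S)\le\sum_{Q,n}w_Q\,\opt_Q(n)$, such a shedder is $\alpha$-competitive for every choice of weights.

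Unless stated otherwise, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ and $z$. The same holds for the threshold in the phrase ``sufficiently large $M$''.

\subsection{Modeling partial matches}

Fix a query. For $v\in Z$ and $X\subseteq[n]$, let
\[
N^n_v(X)=\bigl|\{P\subseteq X:\ \st_n(P)=v\}\bigr|
\]
be the number of partial matches in $X$ that are in state $v$ after event $n$. It is monotone in $X$.

Suppose event $n+1$ arrives. Let $s$ be the first position with $\theta_{n+1}-\theta_s\le T$, and let $F$ be the set of states of level $k$ from which $(a_{n+1},1)$ leads to acceptance. A shedder that holds $X$ reports exactly
\begin{equation}
\label{eqn:matches}
\sum_{u\in F}N^n_u\bigl(X\cap[s,n]\bigr)
\end{equation}
matches at $n+1$. Neither $s$ nor $F$ depends on $X$. It is therefore enough to preserve the counts $N^n_u$ on every suffix of the stream.

Now fix a target state $u\in Z$ and a position $n$. For $t\le n$, a \emph{continuation of $(v,t)$} is a set $P\subseteq[t+1,n]$ such that reading the events $t+1,\dots,n$ with $P$ marked leads from $v$ to $u$. Let $R^t_v(X)$ be the number of continuations of $(v,t)$ contained in $X$. Splitting each partial match at $t$ gives
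\begin{equation}
\label{eqn:split}
N^n_u(X)=\sum_{v\in Z}N^t_v\bigl(X\cap[t]\bigr)\,R^t_v(X).
\end{equation}

We will often use the following standard averaging fact.

\begin{nlem}
\label{lem:thin}
Let $m\ge k$ be an integer, let $\rho\ge1$, and let $|H|\le\rho m$. For every family $\mathcal F$ of subsets of $H$ of size at most $k$, some $W\subseteq H$ with $|W|\le m$ contains at least $(3k\rho)^{-k}|\mathcal F|$ members of $\mathcal F$.
\end{nlem}

\begin{proof}
Since $\lfloor m/k\rfloor\ge m/(2k)$, we can cut $H$ into at most $\lceil2k\rho\rceil\le3k\rho$ parts of size at most $m/k$. Each member of $\mathcal F$ lies in the union of some $k$-tuple of parts. Let $W$ be the best of these unions.
\end{proof}

Table~\ref{tab:symbols} lists the main symbols.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|l|}\hline
$M$, $B$ & Memory of the offline and of the online shedder\\ \hline
$q$ & Number of queries\\ \hline
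$d$, $k$ & Length of a query, and $k=d-1$\\ \hline
$Z$, $z$ & States of level at most $k$, and their number\\ \hline
$\st_n(P)$ & State after event $n$ when $P$ is marked\\ \hline
$N^n_v(X)$ & Number of subsets of $X$ in state $v$ after event $n$\\ \hline
$R^t_v(X)$ & Number of continuations of $(v,t)$ inside $X$\\ \hline
\end{tabular}
\caption{Main symbols}
\label{tab:symbols}
\end{table}

\section{Related work}
\label{sec:related}

For sliding-window equi-joins, Das, Gehrke and Riedewald~\cite{Das03} give an optimal offline shedding algorithm and online heuristics. Srivastava and Widom~\cite{Srivastava04} prove negative results for arbitrary streams and then work with stochastic models. In those problems the join values act as a large alphabet.

The utility model that we use is due to He, Barman and Naughton~\cite{He14}. Their algorithms select or sample whole event types, given the arrival rates. Later systems estimate the utility of single events or partial matches from the observed stream~\cite{Chapnik21,Slo19,Slo20,Zhao20}, and recent work coordinates shedding among distributed operators~\cite{Link26}. The closest setting is that of Purtzel and Weidlich~\cite{Purtzel25}, who select a bounded summary of the stream so as to limit the loss in aggregates over regular-expression matches. We know of no competitive guarantee for these methods. Nor do we know of an earlier ratio that is independent of the stream and the window, even for $\SEQ(\tA,\tB,\tC)$.

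Several of our tools are borrowed. Counting partial matches by state, without listing them, is standard in CEP aggregation~\cite{Qi14}. Removing elements of low degree is the peeling rule for dense subgraphs~\cite{Asahiro00,Charikar00}. The checkpoints of Section~\ref{sec:window} adapt the smooth histograms of Braverman and Ostrovsky~\cite{Braverman07}, which have also been applied to submodular maximization over sliding windows~\cite{Epasto17}. Following automaton runs as they merge is familiar from sliding-window membership testing~\cite{Ganardi24}. Our randomized shedder uses classification and random selection~\cite{Awerbuch94}. Our lower bound uses geometrically shrinking blocks, as does the counting lower bound of Datar, Gionis, Indyk and Motwani~\cite{Datar02}. The main new ingredient is Theorem~\ref{thm:store}, a one-pass selection guarantee for the supermodular objective $N^n_u$.

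\section{Load shedding without expiry}
\label{sec:store}

We first consider one query and ignore its window. The task is to read the stream from some position $s$ on, keep $O(M)$ events, and remain nearly as good as the best $M$ events seen since $s$. The best events need not form a few contiguous blocks.

\begin{nexp}
Let $M$ be a power of two. For $j=0,\dots,\log M$, bring the total number of $\tA$ events up to $2^j$, and then send $M/2^j$ events of type $\tB$. These fewer than $3M$ events contain $M(1+\log M)$ pairs in the order $\tA,\tB$. A subset in which every $\tA$ precedes every $\tB$ contains at most $2M$ such pairs.
\end{nexp}

\subsection{The algorithm}

Define the constants
\[
\Lambda=2\bigl(3k(z+2)\bigr)^k,\qquad \beta=4\Lambda kz^3,\qquad \gamma=\beta^k .
\]
A \emph{store} with integer parameter $m\ge k$ holds a \emph{pool} of events. For each state $v\in Z$ it also holds at most one \emph{witness}. A witness is a set $W_v$ of at most $m$ events together with a \emph{value} $\nu_v\in\{1,2,4,\dots\}$. Its set and value never change after it is created. If $v$ has no witness we put $W_v=\emptyset$ and $\nu_v=0$. The \emph{content} of the store is the union of the pool and all the sets $W_v$.

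A store started at position $s$ is initially empty, and it adds each of the events $s,s+1,\dots$ to its pool. Arrivals are grouped into \emph{rounds} of $m$ events. After a round ends at position $t$, and just before the next event is added, the store performs a \emph{compaction}. In all three steps below, $H$ denotes the content at the start of the compaction.

\begin{enumerate}
\item \textbf{Advance.} Move each witness from its state $v$ to the state reached from $v$ by reading the events of the round unmarked. If several witnesses reach the same state, retain only the one of largest value. Break ties in favor of the witness created first.

\item \textbf{Refresh.} For each $v$ with $N^t_v(H)>\Lambda\nu_v$, replace the witness of $v$ by a new one. Its set is some $W_v\subseteq H$ with $|W_v|\le m$ and $N^t_v(W_v)\ge 2N^t_v(H)/\Lambda$. Its value is the largest power of two that is at most $N^t_v(W_v)$.

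\item \textbf{Evict.} Let $\deg_v(e)$ be the number of sets $P\subseteq H$ with $e\in P$ and $\st_t(P)=v$. Give each event $e$ in the pool the score $\sum_{v:\,\nu_v>0}\deg_v(e)/\nu_v$. Evict from the pool all but the $m$ events of highest score.
\end{enumerate}

An event evicted from the pool never returns to it, although it may survive in a witness. The pool has at most $2m$ events, so the content has at most $(z+2)m$. Hence Lemma~\ref{lem:thin}, with $\rho=z+2$, supplies the set needed in the refresh step.

\subsection{The analysis}

\begin{nthm}
\label{thm:store}
Let $H$ be the content, after event $n\ge s$ is added, of a store with parameter $m\ge k$ started at position $s$. For every $u\in Z$ and every $X\subseteq[s,n]$ with $|X|\le m$,
\[
N^n_u(X)\le\Bigl(1+\frac{\gamma|X|}{m}\Bigr)N^n_u(H).
\]
\end{nthm}

The idea is as follows. Evicting an event of $X$ destroys at most an $O(1/m)$ fraction of what some current witness would yield if it were completed by the later events of $X$. We show, by downward induction on the level, that the store ends up with a constant fraction of the yield of every such completion. All losses can then be charged to the final content.

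\begin{proof}
Let $\ell$ be the level of $u$. If $\ell=0$ then $N^n_u(X)$ does not depend on $X$, so assume $\ell\ge1$.

Let $n$ lie in round $r$, and let $t_1<\dots<t_{r-1}$ be the ends of the earlier rounds. For the analysis only, end round $r$ at $t_r=n$ and perform a compaction there. Let $H_i$ be the content at the start of compaction $i$, so that $H_r=H$. Let $W^i_v$ and $\nu^i_v$ describe the witnesses at its end.

\medskip\noindent\textbf{Invariants.} For all $i\in[r]$ and $v\in Z$,
\begin{align}
& W^i_v\subseteq H_i \quad\text{and}\quad N^{t_i}_v(W^i_v)\ge\nu^i_v, \label{eqn:inv1}\\
& N^{t_i}_v(H_i)\le\Lambda\nu^i_v, \label{eqn:inv2}\\
& \deg_v(e)\le \frac{\Lambda kz}{m}\,\nu^i_v \quad\text{in compaction $i$, if that compaction evicts $e$.} \label{eqn:inv3}
\end{align}
Property~\eqref{eqn:inv1} holds when a witness is created. It is preserved because the partial matches of a witness change state exactly as the witness does. A new witness has value greater than $N^t_v(W_v)/2\ge N^t_v(H)/\Lambda$. This proves~\eqref{eqn:inv2}, and it also shows that a refresh strictly increases the value. By~\eqref{eqn:inv2} we have $\sum_e\deg_v(e)\le k\Lambda\nu^i_v$, so the scores sum to at most $\Lambda kz$. An evicted event scores no more than each of $m$ retained events. This proves~\eqref{eqn:inv3} when $\nu^i_v>0$. When $\nu^i_v=0$, the degree is zero by~\eqref{eqn:inv2}.

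\medskip\noindent\textbf{Two counting bounds.} Take continuations with respect to $u$ and $n$. For $1\le j\le\ell$, define
\[
\Phi_j=\max\bigl\{\nu^i_v\,R^{t_i}_v(X):\ i\in[r],\ v\in Z\text{ of level at least }j\bigr\}.
\]
For $0\le j<\ell$ and $i\in[r]$, let $\mathcal F_j(i)$ be the family of sets $P\subseteq[n]$ with
\[
\st_n(P)=u,\qquad |P\cap[t_i]|>j,\qquad P\cap[t_i]\subseteq H_i,\qquad P\setminus[t_i]\subseteq X .
\]
Classify these sets by the state $v=\st_{t_i}(P\cap[t_i])$, which has level greater than $j$. The class of $v$ has $N^{t_i}_v(H_i)R^{t_i}_v(X)$ members. Of these, $\deg_v(e)R^{t_i}_v(X)$ contain a given event $e\in H_i$. So~\eqref{eqn:inv2} and~\eqref{eqn:inv3} give
\begin{align}
|\mathcal F_j(i)|&\le\Lambda z\,\Phi_{j+1}, \label{eqn:all}\\
|\{P\in\mathcal F_j(i):e\in P\}|&\le\frac{\Lambda kz^2}{m}\,\Phi_{j+1}\quad\text{if compaction $i$ evicts $e$.} \label{eqn:one}
\end{align}

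\medskip\noindent\textbf{Following a witness.} Fix $i_0\in[r]$ and $v\in Z$ with $\nu^{i_0}_v>0$. For $i\ge i_0$, let $v_i$ be the state reached from $v$ by reading the events $t_{i_0}+1,\dots,t_i$ unmarked. The values $\nu^i_{v_i}$ are nondecreasing in $i$. Divide $\{i_0,\dots,r-1\}$ into \emph{epochs}, which are the maximal intervals of indices $i$ on which the witness of $v_i$ at the end of compaction $i$ stays the same. Let $\nu_I$ be the value of the witness of epoch $I$.

At most $z$ epochs have the same value. Indeed, such epochs are consecutive. The witness changes between them only by losing a tie, so each of their witnesses was created before the previous one. These witnesses are therefore distinct, and all of them were already in the store when the first of these epochs began. The store has at most $z$ witnesses at that time. As the values are powers of two,
\begin{equation}
\label{eqn:geom}
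\sum_I\frac1{\nu_I}\le\frac{2z}{\nu^{i_0}_v}.
\end{equation}

\medskip\noindent\textbf{Bounding $\Phi_j$.} A state of level above $\ell$ has no continuation. If $v$ has level $\ell$, only the empty set can be a continuation of $(v,t_{i_0})$. In that case $v_r=u$, and so $\nu^{i_0}_v\le\nu^r_u$. With~\eqref{eqn:inv1} this gives
\begin{equation}
\label{eqn:base}
\Phi_\ell\le\nu^r_u\le N^n_u(H).
\end{equation}

We claim that $\Phi_j\le\beta\Phi_{j+1}$ for $1\le j<\ell$. It suffices to bound $\nu^{i_0}_vR^{t_{i_0}}_v(X)$ when $v$ has level exactly $j$ and $\nu^{i_0}_v>0$. Every continuation of $(v,t_{i_0})$ is nonempty. If it lies in $X$ and its first event is in round $i+1$, assign it to the epoch that contains $i$. Let $c_I$ be the number of continuations assigned to epoch $I$.

Fix an epoch $I=[a,b]$ with witness set $W$. By~\eqref{eqn:inv1}, at least $\nu_I$ sets $P_1\subseteq W$ satisfy $\st_{t_a}(P_1)=v_a$. Join each of them to each continuation $P_2$ assigned to $I$. We have $P_1\subseteq[t_a]$ and $P_2\subseteq[t_a+1,n]$, and $P_2$ is also a continuation of $(v_a,t_a)$. We obtain at least $\nu_Ic_I$ distinct sets $P=P_1\cup P_2$ with $\st_n(P)=u$. Note that $W\subseteq H_i$ for all $i\in[a+1,b+1]$. There are two cases for $P$.
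\begin{itemize}
\item No compaction in $[a+1,b+1]$ evicts an event of $P_2$. Then $P_2\cap[t_{b+1}]$ is nonempty and lies in $H_{b+1}$. Hence $P\in\mathcal F_j(b+1)$.
\item Otherwise, let $i$ be the first such compaction, and let $e\in P_2\subseteq X$ be an event that it evicts. Then $P_2\cap[t_i]$ contains $e$ and lies in $H_i$. Hence $e\in P\in\mathcal F_j(i)$.
\end{itemize}
Each of the at most $m$ events of $X$ is evicted at most once. By~\eqref{eqn:all} and~\eqref{eqn:one},
\[
\nu_Ic_I\le(\Lambda z+\Lambda kz^2)\,\Phi_{j+1}\le2\Lambda kz^2\,\Phi_{j+1}.
\]
Divide by $\nu_I$, sum over the epochs, and apply~\eqref{eqn:geom}. This gives $\nu^{i_0}_vR^{t_{i_0}}_v(X)\le\beta\Phi_{j+1}$, which proves the claim. With~\eqref{eqn:base} we get $\Phi_1\le\beta^{k-1}N^n_u(H)$.

\medskip\noindent\textbf{The total loss.} Let $P\subseteq X$ satisfy $\st_n(P)=u$ and $P\not\subseteq H$. Some event of $P$ has been evicted. Let $i$ be the first compaction that evicts an event $e$ of $P$. Then $e\in P\in\mathcal F_0(i)$. Summing~\eqref{eqn:one} over the evicted events of $X$ gives
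\[
N^n_u(X)\le N^n_u(H)+|X|\,\frac{\Lambda kz^2}{m}\,\Phi_1\le\Bigl(1+\frac{\gamma|X|}m\Bigr)N^n_u(H).\qedhere
\]
\end{proof}

\section{Load shedding with additional memory}
\label{sec:window}

\subsection{A summary for all windows}

To handle expiry we run stores from several starting positions, called \emph{checkpoints}. The resulting \emph{summary} has three parameters: a benchmark size $\mu\ge1$, an accuracy $\delta\in(0,1]$ and a floor $\eta\in(0,1]$. Put
\[
m=\lceil\gamma\mu/\delta\rceil,\qquad m'=\lceil\gamma z(z+3)m/\delta\rceil .
\]
Two stores are started at each checkpoint. The \emph{scout} has parameter $m$ and is used to decide which checkpoints survive. The \emph{keeper} has parameter $m'$ and holds the events from which matches are reported.

When event $n$ arrives, position $n$ becomes a checkpoint, and the event is given to all stores. For each checkpoint $c$ and each $v\in Z$, let $G_v(c)$ be the largest value of $N^n_v$ on the content of a scout at a checkpoint $c'\ge c$. If $v$ has level $\ell$, put $\phi_v=\eta\mu^\ell$. The \emph{class} of $G_v(c)$ is $-1$ if $G_v(c)<\phi_v$, and it is $\lfloor\log_{1+\delta}(G_v(c)/\phi_v)\rfloor$ otherwise. The \emph{signature} of $c$ is the vector of these $z$ classes. In every maximal run of consecutive checkpoints with equal signatures, we delete all but the first and the last, together with their stores.

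\begin{nthm}
\label{thm:window}
The summary has $O(\delta^{-1}\log\frac{2}{\delta\eta})$ checkpoints at any time, and each keeper holds $O(\mu/\delta^2)$ events. Let $1\le s\le n$, and let $H\subseteq[s,n]$ be the content of the keeper at the first checkpoint $c\ge s$ after event $n$ is processed. Then, for every state $u$ of level $k$ and every $X\subseteq[s,n]$ with $|X|\le\mu$,
\[
N^n_u(X)\le(1+\delta)^3N^n_u(H)+2z\eta\mu^k .
\]
If $\eta=\mu^{-k}$, the inequality holds without the last term.
\end{nthm}

At the moment when two checkpoints become neighbors through a deletion, the later one is nearly as good as the earlier one in every state. By~\eqref{eqn:split}, the part of $X$ seen up to that moment can be exchanged for events that come after the later checkpoint. The exchange enlarges $X$, which is why keepers are larger than scouts. The proof is in Appendix~\ref{app:window}.

\subsection{A near-optimal deterministic shedder}

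\begin{nthm}
\label{thm:eps}
Let $M\ge2$ and $0<\epsilon\le1$. Every $(d,z)$-bounded workload of $q$ queries has a deterministic online shedder with memory $O(q\,\epsilon^{-3}M\log(M/\epsilon))$ that is pointwise $(1+\epsilon)$-competitive against memory $M$.
\end{nthm}

\begin{proof}
For each query, run the summary with $\mu=M$, $\delta=\epsilon/7$ and $\eta=M^{-k}$, where $k+1$ is the length of that query. Hold the contents of all keepers. Since $(1+\delta)^3\le1+\epsilon$, the result follows from Theorem~\ref{thm:window} and~\eqref{eqn:matches}.
\end{proof}

This shedder consults neither the weights nor the windows when it chooses what to keep. Its guarantee also covers diminishing returns, an extension proposed in~\cite{He14}. Suppose the utility is a nondecreasing concave function $f$ of the vector of match counts, with $f(0)=0$. Then $f(x/\alpha)\ge f(x)/\alpha$ for $\alpha\ge1$, so the ratio $1+\epsilon$ is unchanged.

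\section{Load shedding with limited memory}
\label{sec:limited}

We now let the online memory $B$ be as small as $M$.

\subsection{A general lower bound}

\begin{nthm}
\label{thm:lower}
Let $d\ge3$ and $B\ge M\ge d$. Consider $q$ sequence queries of length $d$ on $qd$ distinct event types, with unit weights and a common window. Against memory $M$, every randomized online shedder with memory $B$ has competitive ratio $\Omega(qM\log M/B)$. Every deterministic one has competitive ratio $\Omega((qM\log M/B)^{d-2})$.
\end{nthm}

For each query, the stream offers about $\log M$ groups of $\Theta(M)$ events. Each group contains half as many partial matches as the one before it. The final events arrive at a time that determines how many groups have expired. The offline shedder keeps the oldest group that is still valid, while the online shedder must divide its memory among all the groups. The proof is in Appendix~\ref{app:lower}. It places no limit on the computation or bookkeeping of the online shedder.

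\subsection{The randomized variant}

In Theorem~\ref{thm:window} each window is served by a single keeper, and the choice of checkpoints does not depend on the keepers. We can therefore run all the scouts, which need no payloads, and only a random subset of the keepers.

\begin{nthm}
\label{thm:rand}
Let $M$ be sufficiently large and let $B\ge M$. Every $(d,z)$-bounded workload of $q$ queries has a randomized online shedder with memory $B$ that is pointwise $O(1+qM\log M/B)$-competitive against memory $M$.
\end{nthm}

The proof is in Appendix~\ref{app:rand}.

\subsection{The deterministic variant}

A deterministic shedder cannot choose among the keepers in this way, so we shrink all of them. By Lemma~\ref{lem:thin}, shrinking by a factor $\rho$ costs $O(\rho^{k})$. This is one factor $\rho$ more than the lower bound. The next lemma removes that factor, except when the number of partial matches is close to its largest possible value.

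\begin{nlem}
\label{lem:dense}
Let $\mu,\rho\ge1$ be integers, let $X\subseteq[n]$ with $|X|\le\rho\mu$, and let $u$ be a state of level $k$. Then $N^n_u(X)\ge(\mu/\rho^k)^k$, or there is a set $X'\subseteq X$ with $|X'|\le(z^k+k)\mu$ and $N^n_u(X')\ge N^n_u(X)/\rho^{k-1}$.
\end{nlem}

In the first case only $O(1+\log\rho)$ scales of the count matter. A second summary with a high floor then has few checkpoints, and it can afford large keepers.

\begin{nthm}
\label{thm:det}
Fix $d\ge3$, $z$ and $q$. Let $M$ be sufficiently large and let $B\ge M$. Every $(d,z)$-bounded workload of $q$ queries has a deterministic online shedder with memory $B$ that is pointwise $O(1+(M\log M/B)^{d-2})$-competitive against memory $M$. Here the constant and the threshold for $M$ also depend on $q$.
\end{nthm}

Both proofs are in Appendix~\ref{app:det}.

Our model charges only for stored events. The following result, proved in Appendix~\ref{app:cost}, shows that the algorithms do not hide a larger memory in their bookkeeping. A word holds a time stamp or $O(\log B)$ bits, and a logarithm counts as one arithmetic operation.

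\begin{nprop}
\label{prop:cost}
Besides its at most $B$ events, each shedder of Theorems~\ref{thm:eps},~\ref{thm:rand} and~\ref{thm:det} needs $O(B)$ words. For fixed $q$ and $\epsilon$, it spends $O(\log M)$ amortized arithmetic operations per arrival, not counting the listing of matches.
\end{nprop}

\subsection{Matches of unbounded length}

The restriction to a fixed length cannot be dropped. Consider the following Kleene closure query. A match consists of a nonempty set of $\tA$ events with no $\tC$ between any two of them, followed by one $\tB$, all within the window. A finite automaton recognizes these matches.

\begin{nprop}
\label{prop:kleene}
Let $B\ge M\ge2$. For this query, every randomized online shedder with memory $B$ has competitive ratio $\Omega(M^2/B)$ against memory $M$.
\end{nprop}

The proof is in Appendix~\ref{app:kleene}.

\section{Conclusions and future work}
\label{sec:conclusions}

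For a fixed set of regular queries of fixed length, memory-bound load shedding needs no model of the input. A logarithmic factor of additional memory brings an online shedder within $1+\epsilon$ of the offline optimum. Below that threshold we have found the optimal randomized and deterministic ratios for the class, up to constant factors.

Our constants are large: the analysis gives $\gamma=(kz)^{O(k^2)}$. We have not determined the right dependence on the query size or on $\epsilon$, nor the dependence of the deterministic ratio on $q$. It would also be useful to classify the individual queries that admit a constant ratio with equal memory, and to add a CPU budget that is shared across arrivals.

\appendix

\section{Proof of Theorem~\ref{thm:window}}
\label{app:window}

\begin{proof}
A keeper holds at most $(z+2)m'=O(\mu/\delta^2)$ events. If $v$ has level $\ell$ then $G_v(c)\le((z+2)m)^\ell$. So each coordinate of a signature takes at most
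\[
C=2+\log_{1+\delta}\frac{((z+2)m/\mu)^k}{\eta}=O\Bigl(\delta^{-1}\log\frac2{\delta\eta}\Bigr)
\]
values. Each coordinate is nonincreasing in $c$, so there are at most $zC$ runs of equal signatures. At most $2zC$ checkpoints survive a step, and the next arrival adds one.

The first and the newest checkpoint always survive a step. Thus $1$ and $n$ are checkpoints after event $n$ is processed, and $c$ exists. If $c=s$, apply Theorem~\ref{thm:store} to the keeper at $c$, and we are done.

Otherwise let $c^-$ be the checkpoint before $c$, so that $c^-<s<c$. Let $\tau\le n$ be the last step in which a checkpoint between $c^-$ and $c$ was deleted. We have $\tau\ge c$, since checkpoint $c-1$ cannot be deleted before step $c$. After step $\tau$ the checkpoints $c^-$ and $c$ are neighbors, and they enclose a checkpoint deleted in that step. They are therefore the two ends of its run, and they had equal signatures in step $\tau$. From now on $G_v$ refers to that step. For every $v\in Z$,
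\begin{equation}
\label{eqn:sig}
G_v(c^-)\le(1+\delta)\,G_v(c)\qquad\text{or}\qquad G_v(c^-)<\phi_v .
\end{equation}

Apply Theorem~\ref{thm:store} to the scout at $c^-$ and the set $X\cap[\tau]$. Since $\gamma\mu/m\le\delta$, we obtain
\begin{equation}
\label{eqn:exchange}
N^\tau_v(X\cap[\tau])\le(1+\delta)\,G_v(c^-)\le(1+\delta)^2G_v(c)+2\phi_v .
\end{equation}
By definition, $G_v(c)=N^\tau_v(Y_v)$ for the content $Y_v\subseteq[c,\tau]$ of some scout. Let
\[
Y=\bigl(X\setminus[\tau]\bigr)\cup\bigcup_{v\in Z}Y_v .
\]
Then $Y\subseteq[c,n]$ and $|Y|\le\mu+z(z+2)m\le z(z+3)m$. We have $N^\tau_v(Y\cap[\tau])\ge G_v(c)$. If $v$ has level $\ell$, we also have $R^\tau_v(Y)=R^\tau_v(X)\le\mu^{k-\ell}$. Multiply~\eqref{eqn:exchange} by $R^\tau_v(X)$, sum over $v$, and use~\eqref{eqn:split} for both $X$ and $Y$. This gives
\[
N^n_u(X)\le(1+\delta)^2N^n_u(Y)+2z\eta\mu^k .
\]
Since $\gamma|Y|/m'\le\delta$, Theorem~\ref{thm:store} for the keeper at $c$ gives $N^n_u(Y)\le(1+\delta)N^n_u(H)$. The stated inequality follows.

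If $\eta=\mu^{-k}$, then $\phi_v\le1$ for all $v$. The second alternative in~\eqref{eqn:sig} then forces $G_v(c^-)=0$, so the first alternative always holds. The term $2\phi_v$ can be omitted from~\eqref{eqn:exchange}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Write the queries as $Q_i=\SEQ(E_{i,1},\dots,E_{i,d})$ for $i\in[q]$. Put $g=\lfloor M/k\rfloor$ and $L=1+\lfloor\log g\rfloor$, so that $gL=\Omega(M\log M)$. By rescaling time, assume that the window is $T=L+1$.

For $i\in[q]$ and $j\in[L]$, \emph{group} $(i,j)$ consists of $g$ events of each of the types $E_{i,1},\dots,E_{i,k-1}$, in this order, followed by $2^{L-j}$ events of type $E_{i,k}$. It has at most $kg\le M$ events. The groups $(1,j),\dots,(q,j)$ arrive one after another, at times between $j$ and $j+\frac12$. The sequence $S_{i,J}$ consists of all the groups, followed by $p$ \emph{probes} of type $E_{i,d}$ at times strictly between $T+J-\frac12$ and $T+J$.

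All matches in $S_{i,J}$ occur at probes. The groups inside the window of a probe are exactly those with $j\ge J$. Keeping group $(i,J)$ shows that
\[
\OPT_M(S_{i,J})\ge p\,g^{k-1}2^{L-J}.
\]

Let $x_{i,j}$ be the number of events of group $(i,j)$ that the online shedder holds after the last group, and put $x_{i,j}=0$ for $j>L$. The joint distribution of these numbers is the same on all $qL$ sequences. Define
\[
y_{i,J}=\frac1g\sum_{r\ge0}2^{-r/k}x_{i,J+r},\qquad \kappa=\sum_{r\ge0}2^{-r/k}.
\]
Since $x_{i,j}\le kg$ and $\sum_{i,j}x_{i,j}\le B$, we have
\begin{equation}
\label{eqn:y}
y_{i,J}\le\kappa k\qquad\text{and}\qquad\sum_{i,J}y_{i,J}\le\kappa B/g .
\end{equation}

Consider a match reported on $S_{i,J}$. Its first $k$ events were all held after the last group. If its $k$-th event lies in group $(i,J+r)$, then its first $k-1$ events lie in the groups $(i,J),\dots,(i,J+r)$. The shedder holds at most $2^{r/k}g\,y_{i,J}$ events of these groups. Its utility is therefore at most
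\[
p\sum_{r\ge0}2^{L-J-r}\bigl(2^{r/k}g\,y_{i,J}\bigr)^{k-1}\le\kappa\,y_{i,J}^{\,k-1}\,\OPT_M(S_{i,J}).
\]
By~\eqref{eqn:y}, some pair $(i,J)$ satisfies $\mathbb E[y_{i,J}]\le\kappa B/(qgL)$. On $S_{i,J}$, a deterministic shedder earns at most a fraction $\kappa(\kappa B/(qgL))^{k-1}$ of the optimum. For a randomized shedder we use $k\ge2$ and $y_{i,J}^{\,k-1}\le(\kappa k)^{k-2}y_{i,J}$. Its expected fraction is $O(B/(qgL))$. As $k-1=d-2$, both bounds follow. Since $p$ is arbitrary, they also hold if the definition of competitiveness allows an additive constant.
\end{proof}

\section{Proof of Theorem~\ref{thm:rand}}
\label{app:rand}

\begin{proof}
Choose a constant $c_0\ge1$ such that, when $\delta=1$, every keeper holds at most $c_0\mu$ events. Put $\mu=\lfloor M/c_0\rfloor$. For sufficiently large $M$ we have $\mu\ge d$ and $M\le2c_0\mu$. For each query, of length $k+1$ say, consider the summary with this $\mu$, with $\delta=1$ and with $\eta=\mu^{-k}$. There is a common bound $h=O(\log M)$ on the number of checkpoints of each summary.

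Give each new checkpoint of a query the least label in $[h]$ that no current checkpoint of that query has. The scouts determine the checkpoints and their labels, and they need only the event types. So the labels are a function of the stream alone.

Before the stream starts, choose $\min\{qh,\lfloor B/M\rfloor\}$ of the $qh$ pairs (query, label) uniformly at random. Run the keeper of a checkpoint if and only if its pair was chosen. Each pair has at most one keeper at a time, and that keeper holds at most $M$ events. The shedder thus holds at most $B$ events.

Fix a query $Q$ and an arrival $n+1$ with $\opt_Q(n+1)>0$. Let $s$ and $F$ be as in~\eqref{eqn:matches}, and let $X\subseteq[s,n]$ attain $\opt_Q(n+1)$. Apply Lemma~\ref{lem:thin} to the sets $P\subseteq X$ with $\st_n(P)\in F$. We get $X'\subseteq X$ with $|X'|\le\mu$ and
\[
\sum_{u\in F}N^n_u(X')\ge(6kc_0)^{-k}\,\opt_Q(n+1).
\]
By Theorem~\ref{thm:window}, the keeper at the first checkpoint $c\ge s$ yields at least one eighth of this number of matches, if it is run. It is run with probability $\min\{1,\lfloor B/M\rfloor/(qh)\}$. The reciprocal of this probability is $O(1+qM\log M/B)$.
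\end{proof}

\section{Proofs of Lemma~\ref{lem:dense} and Theorem~\ref{thm:det}}
\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Cut $[n]$ into $\rho$ intervals, possibly empty, each containing at most $\mu$ events of $X$. Let $\mathcal F$ be the family of sets $P\subseteq X$ with $\st_n(P)=u$. Call $P\in\mathcal F$ \emph{spread} if its $k$ events lie in $k$ different intervals. The \emph{profile} of a spread set lists these intervals $I_1<\dots<I_k$, and the states $v_1,\dots,v_k$ that the automaton reaches at their right ends when $P$ is marked. There are at most $(\rho z)^k$ profiles.

Fix a profile that occurs. Let $X_i$ be the set of events $x\in X\cap I_i$ such that marking only $x$ leads from $v_{i-1}$ at the end of $I_{i-1}$ to $v_i$ at the end of $I_i$. For $i=1$, start from the initial state at position $0$. The spread sets with this profile are exactly those obtained by choosing one event from each of $X_1,\dots,X_k$.

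If some profile has $|X_i|\ge\mu/\rho^k$ for all $i$, then $|\mathcal F|\ge(\mu/\rho^k)^k$. Otherwise, choose for each profile that occurs a set $X_i$ with fewer than $\mu/\rho^k$ events, and let $D$ be the union of the chosen sets. Then $|D|\le z^k\mu$, and every spread set meets $D$. So for every $P\in\mathcal F$, spread or not, $P\setminus D$ meets at most $k-1$ intervals. One of the $\rho^{k-1}$ tuples of $k-1$ intervals therefore covers $P\setminus D$ for at least $|\mathcal F|/\rho^{k-1}$ sets $P$. Let $X'$ consist of $D$ and the events of $X$ in these intervals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Put $\lambda=\max\{2,M\log M/B\}$ and $B'=B/(2q)$. Each query receives two summaries with $\delta=1$, and the keepers of each summary hold at most $B'$ events in total.

Fix a query, of length $k+1\le d$. By Theorem~\ref{thm:window}, there is a constant $c_1$ such that the keepers of a summary with $\delta=1$ and $\eta\le\frac12$ hold at most $c_1\mu\log(1/\eta)$ events. The first summary has
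\[
\mu_1=\min\Bigl\{M,\Bigl\lfloor\frac{B'}{c_1k\log M}\Bigr\rfloor\Bigr\},\qquad \eta_1=\mu_1^{-k}.
\]
Put $\rho=\lceil M/\mu_1\rceil$. The second summary has
\[
\eta_2=\frac1{4z(3k)^k\rho^{k(k+1)}},\qquad \mu_2=\min\Bigl\{M,\Bigl\lfloor\frac{B'}{c_1\log(1/\eta_2)}\Bigr\rfloor\Bigr\}.
\]
Both respect the budget $B'$. For sufficiently large $M$ we have $\mu_1,\mu_2\ge d$, $\rho=O(\lambda)$ and $M/\mu_2=O(\log\lambda)$.

Let $K$ be the union of all keepers after event $n$. Let $s\le n$, let $u$ have level $k$, and let $X\subseteq[s,n]$ with $|X|\le M$. By~\eqref{eqn:matches}, it suffices to show that
\begin{equation}
\label{eqn:goal}
N^n_u(X)\le O(\lambda^{d-2})\,N^n_u(K\cap[s,n]).
\end{equation}
Apply Lemma~\ref{lem:dense} with $\mu_1$ and $\rho$.

Suppose that it gives a set $X'$. By Lemma~\ref{lem:thin}, some subset of $X'$ with at most $\mu_1$ events retains a constant fraction of $N^n_u(X')$. By Theorem~\ref{thm:window}, the first summary retains one eighth of that count inside $[s,n]$. The total loss is $O(\rho^{k-1})=O(\lambda^{d-2})$.

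Otherwise $N^n_u(X)\ge(\mu_1/\rho^k)^k\ge M^k/\rho^{k(k+1)}$. By Lemma~\ref{lem:thin}, some $X''\subseteq X$ with $|X''|\le\mu_2$ satisfies
\[
N^n_u(X'')\ge\Bigl(\frac{\mu_2}{3kM}\Bigr)^kN^n_u(X)\ge4z\eta_2\mu_2^k .
\]
For the second summary, the additive term in Theorem~\ref{thm:window} is then at most half of $N^n_u(X'')$. Hence $N^n_u(K\cap[s,n])\ge N^n_u(X'')/16$. The total loss is $O((\log\lambda)^k)=O(\lambda)$, which is $O(\lambda^{d-2})$ because $d\ge3$. This proves~\eqref{eqn:goal} in both cases.
\end{proof}

\section{Proof of Proposition~\ref{prop:cost}}
\label{app:cost}

\begin{proof}
Represent a store by the list of its events in stream order. For each event, record the two maps on states that it induces when marked and when unmarked, and record whether it belongs to the pool and to each witness. For each gap in the list, record the map induced by reading the missing events unmarked. When an event leaves the content, its unmarked map is composed with those of the adjacent gaps. We also record the state $\st_{s-1}(\emptyset)$, the length and unmarked map of the current round, the values and order of creation of the witnesses, and the current counts $N_v$ of the content. A store with parameter $m$ thus takes $O(m)$ bits and $O(1)$ words. A keeper also has one pointer for each of its events, and each checkpoint has its time stamp.

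This description determines the state of every subset of the content, so it suffices for all three steps of a compaction. It also suffices to list the matches inside a keeper, which are the only matches counted in our proofs.

In Theorems~\ref{thm:eps} and~\ref{thm:det}, each scout is accompanied by a keeper of larger capacity, so the total is $O(B)$ words. In Theorem~\ref{thm:rand}, scouts are needed only for the at most $B/M$ queries that have a chosen pair. The $O(\log M)$ scouts of one query take $O(M\log M)$ bits and $O(\log M)$ words, which is $O(M)$ words. The total is again $O(B)$.

Adding an event updates the counts of a store in $O(1)$ operations. In a compaction, one forward pass computes the number of partial matches in each state before each event. One backward pass, started from the weights $1/\nu_v$ (or $0$ if $\nu_v=0$), then gives all scores. The set in Lemma~\ref{lem:thin} is found by trying a constant number of unions, and the $m$ highest scores are found by linear-time selection. A compaction therefore costs $O(m)$ operations, once every $m$ arrivals. Its $O(m)$ words of scratch space are shared by all stores. The cost of deleting a store is charged to the events that it received. Signatures are computed in one pass over the checkpoints. For fixed $q$ and $\epsilon$ there are $O(\log M)$ stores, which gives the time bound.
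\end{proof}

\section{Proof of Proposition~\ref{prop:kleene}}
\label{app:kleene}

\begin{proof}
Put $L=\lfloor M/2\rfloor$. For $j\in[L]$, group $j$ consists of $M-j$ events of type $\tA$ followed by one $\tC$. Use the time stamps of Appendix~\ref{app:lower}, and let $S_J$ end with probes of type $\tB$ whose window contains exactly the groups $j\ge J$. By keeping group $J$, the offline shedder reports $2^{M-J}-1\ge2^{M-J-1}$ matches per probe.

Suppose the online shedder holds $x_j$ events of type $\tA$ from group $j$ after the last group. It reports at most $\sum_{j=J}^{L}2^{x_j}$ matches per probe. The groups with $x_j\le M/4$ together contribute at most a fraction $M2^{-M/4}$ of the optimum. There are at most $4B/M$ other groups. Such a group $j$ contributes at most a fraction $2^{J-j+1}$ on $S_J$ when $J\le j$, and these fractions sum to at most $4$ over all $J$. For uniformly random $J$, the expected fraction of the optimum that the shedder earns is therefore at most
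\[
M2^{-M/4}+\frac{16B}{ML}=O(B/M^2).
\]
The same bound holds for some fixed $J$.
\end{proof}

\end{document}
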